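\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problemstatement}[theorem]{Problem}

\newcommand{\Left}{\operatorname{Left}}
\newcommand{\Right}{\operatorname{Right}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{Mixing Prefix and Suffix Erasure:\\
One Extra Rule Can Make Intruder Deduction Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a unary signature, intruder deduction amounts to right divisibility in a
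semi-Thue system. Damanik and Tiu showed that this problem is decidable for
finite convergent systems whose rules all erase prefixes, and for those whose
rules all erase suffixes. We ask whether these results survive the addition of
a single rule of the other kind, and show that neither does. We exhibit one
suffix-erasing rule that makes both left and right divisibility undecidable
when it is added to a suitable finite prefix-erasing system. The union has no
critical pairs. Consequently, deduction and static equivalence are undecidable
for a fixed finite convergent theory with two unary symbols in which all rules
but one are subterm rules. We also give two sufficient conditions for a finite
convergent mixture to have decidable right divisibility. Finally, we show that
deduction is undecidable for a linear convergent variable-lifting system with
only one binary symbol, which answers both open questions of Damanik and Tiu on
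lifting rules in the negative.
\end{abstract}

\section{Introduction}

In symbolic protocol analysis, the abilities of an attacker are described by an
equational theory. Deduction asks whether the attacker can compute a given
message, and static equivalence asks whether two collections of messages are
indistinguishable. Both are decidable for subterm-convergent theories
\cite{AC06}. Theories used in practice often leave this class by very little.
The theory of blind signatures, for instance, consists of subterm rules and one
further rule \cite{BSEMR24}. It is therefore useful to know how much harm one
further rule can do.

Damanik and Tiu \cite{DT26} proposed a setting in which such questions can be
studied in isolation. With unary symbols only, theories are semi-Thue systems
and deduction is right divisibility. Subterm rules become \emph{prefix-erasing}
rules $yx\to x$, and their mirror images are the \emph{suffix-erasing} rules
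$xy\to x$. Left and right divisibility are decidable for finite convergent
systems of either kind \cite{DT26}.

This paper asks what happens when a system of one kind receives a single rule
of the other kind. Such an extension looks harmless. The new rule cannot copy,
compare or reorder anything. It deletes one fixed word in one fixed context,
and it belongs to a decidable class itself. Nevertheless, it can destroy
decidability.

\textbf{Contributions.}
Let $t=aabbacacb$, and consider the suffix-erasing rule
\begin{equation}\label{eq:rho}
\rho:\qquad t\,t\,bcc\,t\,t\,bacc\;\to\;t\,t\,bcc\,t\,t .
\end{equation}
For every recursively enumerable set $A$, we construct a finite prefix-erasing
system $P$ such that $P\cup\{\rho\}$ has no critical pairs and $A$ reduces to
each of its two divisibility problems (Theorem~\ref{thm:main}). The rule $\rho$
does not depend on $A$. By reversal, one prefix-erasing rule has the same
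effect on suffix-erasing systems. After coding the alphabet, we obtain a
convergent theory with two unary symbols and one non-subterm rule for which
deduction and static equivalence are undecidable. Neither number can be
lowered.

On the positive side, right divisibility is decidable for finite convergent
mixtures in which every suffix-erasing rule retains at most two letters. It is
also decidable under an ordering condition which, for a single added rule
$xy\to x$, says that the first letter of $x$ does not recur in $x$.

Our main theorem proves the conjecture of \cite{DT26} that right divisibility
is undecidable for factor-erasing systems. It also leads to a counterexample to
the conjectured decidability of deduction for convergent variable-lifting and
subterm-lifting systems.

\textbf{Related Works.}
For finite convergent systems, divisibility is decidable in the monadic case
\cite{Book83} and undecidable in the length-reducing case \cite{Otto84}.
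Table~\ref{tab:summary} places the erasing classes alongside these. The closest
negative result we know is that of Ak\c{c}am et al.\ \cite{Akcam21}: for
convergent suffix-erasing systems, called dwindling there, it is undecidable
whether $uw\equiv vw$ has a solution $w$. That reduction uses the two
occurrences of $w$ to check the same word twice. Divisibility offers only one
occurrence, and is decidable for those systems.

For terms, decidability of the knowledge problems is preserved by disjoint
unions \cite{CD12}, and it holds for certain equational extensions of subterm
theories \cite{EMR20} and for contracting convergent systems \cite{BSEMR24}.
Deduction is undecidable for homeomorphic-embedded systems \cite{BSEMR24} and
for simultaneous variable-lifting systems \cite{DT26}. These two results encode
Post's correspondence problem by means of a symbol of arity at least three and
a non-linear rule. Neither device is available over a unary signature.

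Several of our ingredients are borrowed. Passing a signal along a word by
successive deletions appears in \cite{Akcam21} and in the clearing restarting
automata of \v{C}erno and Mr\'az \cite{CM10}, whose rules have two-sided
contexts and need not be confluent. The arithmetic coding of register machines
follows Minsky \cite{Minsky67} and Conway \cite{Conway72}.
Lemma~\ref{lem:successors} is a string form of narrowing \cite{Hullot80},
combined with the shortest-witness argument of \cite[Lemma~4.4]{DT26}. The new
work is to let a single rule carry every rightward signal, to rebuild the
occurrences of that rule by deletions alone, and to control all witnesses that
an attacker could supply.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:mixed} introduces
mixed systems and describes the multiples of a word.
Section~\ref{sec:undec} proves the main theorem, and Section~\ref{sec:dec}
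treats the decidable cases. Section~\ref{sec:lifting} turns to lifting rules,
and Section~\ref{sec:conclusion} lists what remains open. The lemmas are proved
in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{System class} & \textbf{RDiv} & \textbf{Source}\\
\midrule
Monadic & Dec & \cite{Book83}\\
Prefix-erasing & Dec & \cite{AC06,DT26}\\
Suffix-erasing & Dec & \cite{DT26}\\
Prefix-erasing, plus rules $xy\to x$ with $|x|\le 2$ & Dec
  & Theorem~\ref{thm:short}\\
Prefix-erasing, plus one suffix-erasing rule & Undec
  & Theorem~\ref{thm:main}\\
Suffix-erasing, plus one prefix-erasing rule & Undec
  & Corollary~\ref{cor:dual}\\
Length-reducing & Undec & \cite{Otto84}\\
\bottomrule
\end{tabular}
\caption{Right divisibility for classes of finite convergent semi-Thue systems.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

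We follow the notation of \cite{DT26}. Background on rewriting can be found in
\cite{BN98,BO93}.

\subsection{String Rewriting}

A semi-Thue system (STS) $S$ is a set of rules $\ell\to r$ over a finite
alphabet $\Gamma$. All systems in this paper are finite. We write $\to$ for the
rewrite relation and $\equiv_S$ for the congruence it generates. If $S$ is
convergent, $w^\downarrow$ is the normal form of $w$. Reversal of words and
systems is written $w^\rev$ and $S^\rev$. Two words are \emph{prefix-comparable}
if one is a prefix of the other, and similarly for suffixes.

An STS is \emph{overlap-free} if occurrences of two left-hand sides in a word
never share a position, unless they are the same occurrence for the same rule.
Such a system has no critical pairs. If it is also length-reducing, then it is
convergent, and so is each of its subsystems.

\subsection{Divisibility Problems}

We write $u\preceq^r_S v$, and call $v$ a \emph{left multiple} of $u$, if
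$wu\equiv_S v$ for some word $w$, called a \emph{witness}. Dually,
$u\preceq^l_S v$, and $v$ is a \emph{right multiple} of $u$, if $uw\equiv_S v$
for some $w$. The right- and left-divisibility problems ask, given $u$ and $v$,
whether $u\preceq^r_S v$ and whether $u\preceq^l_S v$, respectively.

\subsection{Frames, Deduction and Static Equivalence}

A frame $\varphi=\nu\widetilde n.\sigma$ consists of a finite set of restricted
names and a finite ground substitution. A recipe is a term built from function
symbols, unrestricted names and the variables in the domain of $\sigma$. A
ground term is \emph{deducible} from $\varphi$ if it equals $M\sigma$ modulo
the theory for some recipe $M$. Two frames with the same domain and restricted
names are \emph{statically equivalent} if they satisfy the same equations
between recipes.

A word $w=z_1\cdots z_k$ acts on terms by
$\overline w(M)=z_1(\cdots z_k(M)\cdots)$, so an STS is a term rewriting system
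(TRS) over unary symbols. The term $\overline v(n)$ is deducible from
$\nu n.\{\xi\mapsto\overline u(n)\}$ exactly when $u\preceq^r_S v$.

\section{STS with Mixed Erasing Rules}\label{sec:mixed}

\begin{definition}
Let $y$ be a nonempty word. A rule $yx\to x$ is \emph{prefix-erasing}, a rule
$xy\to x$ is \emph{suffix-erasing}, and a rule $xyz\to xz$ is
\emph{factor-erasing}. An STS has one of these properties if all its rules do.
It is \emph{mixed} if each rule is prefix-erasing or suffix-erasing.
\end{definition}

\begin{problemstatement}\label{prob:one}
Is right divisibility decidable for every convergent mixed STS in which all
rules but one are of the same kind?
\end{problemstatement}

\begin{example}\label{ex:signal}
Under the rule $aab\to aa$, the word $(ab)^n$ is irreducible, whereas
$a(ab)^n\to^* a^{n+1}$. One letter on the left thus starts a signal that
crosses the whole word. Prefix-erasing rules can likewise send a signal to the
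left. Here, however, the rightward signal cannot be sent a second time, because
it has used up every $b$.
\end{example}

To reason about all possible witnesses, we record the ways in which letters
added on the left can affect a word.

\begin{definition}[Successors]
Let $S$ be convergent and length-reducing, and let $T$ be irreducible. Suppose
that $T=\ell_2T_1$ and that $\ell_1\ell_2\to r$ is a rule, where $\ell_1$ and
$\ell_2$ are nonempty and $\ell_2$ is not a suffix of $r$. Then
$(rT_1)^\downarrow$ is a \emph{left successor} of $T$. For irreducible $u$, let
$\Left_S(u)$ be the least set that contains $u$ and is closed under left
successors. Right successors and $\Right_S(u)$ are defined dually.
\end{definition}

\begin{lemma}\label{lem:successors}
Let $S$ be convergent and length-reducing, and let $u,v$ be irreducible. Then
$u\preceq^r_S v$ if and only if some word of $\Left_S(u)$ is a suffix of $v$.
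Dually, $u\preceq^l_S v$ if and only if some word of $\Right_S(u)$ is a prefix
of $v$.
\end{lemma}

If $S$ is prefix-erasing, then $\Left_S(u)$ consists of suffixes of $u$, and we
recover \cite[Lemma~4.3]{DT26}.

\section{Right divisibility problem is undecidable for prefix-erasing STS with
one suffix-erasing rule}\label{sec:undec}

In this section, we answer Problem~\ref{prob:one}. Let $\Gamma=\{a,b,c,\#\}$ and
\[
t=aabbacacb,\quad g=bcc,\quad y=bacc,\quad x=ttgtt,\quad f=tgttyc .
\]
Thus $\rho$ is the rule $xy\to x$. Note that $tf=xyc$ and $|f|=35$.

A number $m$ will be stored as a run of $2m+1$ copies of $t$. Prefix-erasing
rules move leftwards through the run and keep one letter out of every two
copies. The letters kept spell a periodic word containing many copies of $f$,
which removes the obstacle seen in Example~\ref{ex:signal}. When the run is
exhausted, the position reached in the period gives the residue of $m$. The
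rule $\rho$ then carries a signal back to the right, and turns a selection of
the copies of $f$ into a new run. A round trip therefore applies to $m$ an
affine map that depends on its residue.

\subsection{Arithmetic Programs}

\begin{definition}
A \emph{branch} is a triple $(d,k,o)$ of natural numbers with $k\ge1$. Its
\emph{width} is $2(k+o)+1$. A \emph{program} consists of a number $N_1$, one
branch $(0,k_0,o_0)$ of \emph{type} $0$, and a nonempty set of branches of
\emph{type} $1$ whose first components are distinct and less than $N_1$. We
write $J_i$ for the total width of the branches of type $i$, and require
$N_1\ge 35J_1+6$.
\end{definition}

A program defines a partial function $F$ by
\[
F(N_1n+d)=kn+o\qquad\text{for $n\ge1$ and $(d,k,o)$ of type $1$.}
\]
Since $N_1>k+o$, we have $F(m)<m$ whenever $F(m)$ is defined. Hence the
sequence $m,F(m),F(F(m)),\dots$ has a last element $F^\infty(m)$. The
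\emph{outputs} of the program are the numbers $F^\infty(k_0n+o_0)$ with
$n\ge1$.

\begin{lemma}\label{lem:arith}
For every recursively enumerable $A\subseteq\mathbb N$, there are a program and
a computable sequence $(m_e)_{e\in\mathbb N}$ such that $F(m_e)$ is undefined
for all $e$, and $m_e$ is an output if and only if $e\in A$.
\end{lemma}

\subsection{The Prefix-Erasing Rules}

Fix a program. Put $M_1=N_1-35J_1-3\ge3$ and $M_0=M_1+1$. For $i\in\{0,1\}$,
define the \emph{tails} $Z_i(j)$ and the \emph{block} $B_i$ by
\[
Z_i(j)=f^{\,j}\,b^{M_i}acc\quad(0\le j\le J_i),\qquad B_i=Z_i(J_i).
\]
Then $|B_1|=N_1$, and we put $N_0=|B_0|$. Partition $\{0,\dots,J_i-1\}$ into
intervals, one for each branch $(d,k,o)$ of type $i$, of the form $[h,h']$ with
$h'=h+2(k+o)$. We call this interval the \emph{lane} of the branch.

Next we describe the word written during a leftward pass. Each of
$aa,ab,ba,bb,ca,cb$ occurs exactly once in $t$. For $z\in\{a,b,c\}$ and
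$z'\in\Gamma$, let $q(z,z')$ be the prefix of $t$ that precedes $zb$ if $z'=a$,
and the prefix that precedes $za$ otherwise. With $q=q(z,z')$, this ensures
that
\begin{equation}\label{eq:q}
\text{$qza$ or $qzb$ is a prefix of $t$, but $qzz'$ is not.}
\end{equation}
Call $(i,m)$ \emph{admissible} if $i=1$ and $m\ge0$, or $i=0$ and $m\ge N_0$.
For such a pair, let $W_i(m)$ be the suffix of length $m$ of $B_i^{\,m}$. Let
$q=q(z,z')$, where $z,z'$ are the first two letters of $W_i(m)\#$; if $m=0$,
let $q=\varepsilon$. Define
\[
H_i(m)=q\,W_i(m)\#,\qquad K_i(m)=q\,C_i(m),
\]
where
\[
C_i(m)=\begin{cases}
W_i(m)\# & \text{if } m<N_i,\\
W_i(N_i+(m\bmod N_i)) & \text{if } m\ge N_i .
\end{cases}
\]
We call $K_i(m)$ a \emph{key} of type $i$. It is a prefix of $H_i(m)$ of bounded
length. More precisely, for $n\ge1$ and $0\le d<N_i$,
\begin{equation}\label{eq:key}
H_i(N_in+d)=K_i(N_i+d)\,B_i^{\,n-1}\# .
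\end{equation}
By \eqref{eq:q}, we have $H_i(m+1)=p\,W_i(m)\#$ for a nonempty proper prefix
$p$ of $t$. Define $s_i(m)$ by $t=p\,s_i(m)$. This word begins with $a$ or $b$
and ends with $b$. For $m\ge N_i$, the words $K_i(m)$, $C_i(m)$ and $s_i(m)$
depend only on $i$ and $m\bmod N_i$.

The system $P$ contains, for all admissible $(i,m)$ with $m<2N_i$, the rules
\begin{align}
s_i(m)\,t\,K_i(m)&\to C_i(m), \tag{P1}\\
ttg\,t\,K_0(m)&\to cc\,t\,K_0(m) \qquad\text{if } i=0. \tag{P2}
\end{align}
Put $\mu_0=tgttc$ and $\mu_1=tg$. For each branch $(d,k,o)$ of type $i$, with
lane $[h,h']$, it also contains
\begin{align}
\mu_i\,t\,K_i(N_i+d)&\to Z_i(h'+1), \tag{P3}\\
tc\,Z_i(h')&\to Z_i(h'), \tag{P4}\\
gttc\,Z_i(j)&\to Z_i(j)\qquad\text{for } h<j<h', \tag{P5}\\
gttc\,Z_i(h)\,B_i&\to Z_i(h+2k), \tag{P6}\\
gttc\,Z_i(h)\,\#&\to\#. \tag{P7}
\end{align}
The system $P$ is finite and prefix-erasing. Rule (P1) performs the leftward
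pass, and (P3) selects a lane at its end. Rules (P4)--(P7) alternate with
$\rho$ in the rightward pass. Rule (P2) is used while the initial number is
being chosen. Let $S=P\cup\{\rho\}$.

\begin{lemma}\label{lem:overlap}
The system $S$ is overlap-free, and hence convergent.
\end{lemma}

\begin{example}
Since $B_1$ ends in $bacc$, the first four steps of a leftward pass are
\[
t^8\#\;\to\;t^6\,aabba\,\underline{c}\#\;\to\;t^4\,aabba\,\underline{cc}\#
\;\to\;t^2\,\underline{acc}\#\;\to\;aa\,\underline{bacc}\#,
\]
where $W_1(m)$ is underlined. Each deletion leaves the next required letter
directly in front of those already written.
\end{example}

\subsection{The Reduction}

We use four families of words:
\begin{align*}
U(m)&=cc\,t\,H_0(m), & V(m)&=xc\,t\,H_0(m) && (m\ge N_0),\\
Y(m)&=ttg\,t\,H_1(m), & X(n)&=ttg\,t^{\,1+2(k_0n+o_0)}\,gttc\,Z_0(0)
 && (m\ge0,\ n\ge1).
\end{align*}

\begin{lemma}[Simulation]\label{lem:sim}
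The following reductions hold in $S$.
\begin{enumerate}
\item $Y(m)\to^* Y(F(m))$ whenever $F(m)$ is defined.
\item $x\,t\,H_0(m)\to^* U(m+1)$ for $m\ge N_0$.
\item $V(N_0n)\to^* Y(k_0n+o_0)$ for $n\ge1$.
\item $X(n)B_0\to^* X(n+1)$ and $X(n)\#\to^* Y(k_0n+o_0)$ for $n\ge1$.
\end{enumerate}
\end{lemma}

The next lemma shows that a witness can choose the initial number, but cannot
interfere with the computation that follows.

\begin{lemma}[Successor sets]\label{lem:closure}
The words $U(m)$ and $X(n)$ are irreducible. If $F(m)$ is undefined, then
$Y(m)$ is irreducible and has no left or right successor. With
$\mathcal Y=\{Y(m): m\text{ is an output}\}$, we have
\begin{align*}
\Left_S(U(N_0))&=\{U(m):m\ge N_0\}\cup\{V(m):m\ge N_0,\ N_0\nmid m\}
  \cup\mathcal Y,\\
\Right_S(X(1))&=\{X(n):n\ge1\}\cup\mathcal Y .
\end{align*}
Moreover, for every $m$, a word of the first set is suffix-comparable with
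$Y(m)$, or a word of the second set is prefix-comparable with $Y(m)$, only if
$m$ is an output.
\end{lemma}

\begin{theorem}[One Extra Rule]\label{thm:main}
Let $\rho$ be the rule \eqref{eq:rho}. For every recursively enumerable
$A\subseteq\mathbb N$, there are a finite prefix-erasing STS $P$ over
$\{a,b,c,\#\}$, words $u,u'$, and a computable sequence of words $(v_e)$ such
that $S=P\cup\{\rho\}$ is overlap-free and the following are equivalent:
\begin{enumerate}
\item[(i)] $e\in A$;
\item[(ii)] $u\preceq^r_S v_e$;
\item[(iii)] $u$ and $v_e$ have a common left multiple;
\item[(iv)] $u'\preceq^l_S v_e$;
\item[(v)] $u'$ and $v_e$ have a common right multiple.
\end{enumerate}
In particular, if $A$ is not recursive, then both divisibility problems are
undecidable for $S$.
\end{theorem}

\begin{proof}
Construct $P$ from the program of Lemma~\ref{lem:arith}. Then $S$ is
overlap-free by Lemma~\ref{lem:overlap}. Put $u=U(N_0)$, $u'=X(1)$ and
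$v_e=Y(m_e)$. These words are irreducible by Lemma~\ref{lem:closure}.

If $e\in A$, then $v_e\in\mathcal Y$, so (ii) and (iv) follow from
Lemmas~\ref{lem:successors} and~\ref{lem:closure}. Clearly (ii) implies (iii),
and (iv) implies (v).

Assume (iii), and let $w$ be the normal form of a common left multiple. By
Lemma~\ref{lem:successors}, $w$ has a suffix $T\in\Left_S(u)$ and a suffix in
$\Left_S(v_e)=\{v_e\}$. Hence $T$ and $v_e$ are suffix-comparable. By
Lemma~\ref{lem:closure}, $m_e$ is an output, so $e\in A$. The same argument
with prefixes shows that (v) implies (i).
\end{proof}

The system $P$ is itself convergent, so its right-divisibility problem is
decidable in linear time \cite[Theorem~4.6]{DT26}. Since the theorem covers
both divisibility problems, reversal gives the other half of the answer to
Problem~\ref{prob:one}.

\begin{corollary}\label{cor:dual}
Both divisibility problems are undecidable for some finite convergent STS that
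consists of suffix-erasing rules and the single prefix-erasing rule
$\rho^\rev$.
\end{corollary}

\begin{corollary}\label{cor:knowledge}
There is a finite convergent TRS over two unary symbols, in which all rules but
one are subterm rules, for which deduction and static equivalence are both
undecidable.
\end{corollary}

\begin{proof}
Take $A$ non-recursive. Let $\chi$ be the morphism that sends the four letters
to the words $00(10)^j11$ with $1\le j\le4$. In an image of $\chi$, the factor
$00$ occurs only at the start of a code word, and $11$ only at the end of one.
A nonempty word that is a prefix of one image and a suffix of another has
length at least two, so it begins with $00$ and ends with $11$. Hence all
overlaps and inclusions between images respect the code words. It follows that
$\chi(S)$ is overlap-free, and that the reductions and successors of $\chi(T)$
are the images of those of $T$. The proof of Theorem~\ref{thm:main} therefore
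applies to $\chi(S)$, $\chi(u)$ and $\chi(v_e)$, which we rename $S$, $u$ and
$v_e$.

Deduction is undecidable by (ii). For static equivalence, compare
\[
\varphi=\nu n,n'.\{\xi_1\mapsto\overline u(n),\ \xi_2\mapsto\overline{v_e}(n)\},
\qquad
\psi=\nu n,n'.\{\xi_1\mapsto\overline u(n),\ \xi_2\mapsto\overline{v_e}(n')\}.
\]
Rewriting preserves the name at the bottom of a term. So only an equation
$\overline w(\xi_1)=\overline{w'}(\xi_2)$ can distinguish the frames. It never
holds in $\psi$, and it holds in $\varphi$ exactly when $wu\equiv_S w'v_e$. By
(iii), the frames are statically equivalent if and only if $e\notin A$.
\end{proof}

Without the exceptional rule, both problems are decidable \cite{AC06}. Over one
letter, every erasing rule is prefix-erasing. Thus one rule and two letters are
the least possible for a mixed system.

\section{Right divisibility problem is decidable for two classes of finite
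convergent mixed STS}\label{sec:dec}

The word retained by $\rho$ has more than two letters, and its first letter
recurs in it. In this section, we show that both features are necessary. Each
result allows any number of suffix-erasing rules.

\begin{theorem}\label{thm:short}
Right divisibility is decidable for finite convergent mixed STSs in which every
rule that is not prefix-erasing has a right-hand side of length at most two.
\end{theorem}

\begin{proof}
We may assume that $u$ and $v$ are irreducible. Consider two kinds of moves on
words. An \emph{inner} move is a rewrite step. A \emph{crossing} move replaces
$\ell_2T$ by $rT$, where $\ell_1\ell_2\to r$ is a rule and $\ell_1,\ell_2$ are
nonempty. We claim that $u\preceq^r_S v$ if and only if a suffix of $v$ can be
reached from $u$ by moves through words of length at most $|u|+1$. This can be
tested by a finite search. The condition is sufficient because each move
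produces a left multiple.

Conversely, let $w$ be a shortest witness, which is necessarily irreducible.
Write a reduction of $wu$ to $v$ as $w_0T_0\to w_1T_1\to\cdots$, where $w_j$ is
the longest prefix of $w$ that has not met any of the first $j$ redexes. Then
$T_0=u$, and the last $T_j$ is a suffix of $v$. As $w$ is irreducible, each
$T_{j+1}$ arises from $T_j$ by a move. Inner moves decrease the length.

In a crossing move we have $w=w_{j+1}\ell_1w'$ with $w'u\to^*T_j$. If
$r=r_1\ell_2$, then $w_{j+1}r_1w'$ would be a shorter witness. So $\ell_2$ is
not a suffix of $r$. For a prefix-erasing rule this gives $|\ell_2|>|r|$, and
the length decreases. Hence the length can increase only by one, and only for a
suffix-erasing rule with $|r|=2$ and $|\ell_2|=1$. In that case $r$ is a prefix
of $\ell_1$, so $w_{j+1}r$ is a prefix of $w$ and is irreducible. If the next
move is crossing, it must therefore replace at least three letters of
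$T_{j+1}$. So the next move, if there is one, decreases the length in every
case. Thus $|T_j|\le|u|+1$ for all $j$.
\end{proof}

The second result adapts the stack-based reduction procedure of Book
\cite{Book82}.

\begin{theorem}\label{thm:order}
Let $S$ be a finite convergent mixed STS. Suppose that $\Gamma$ can be linearly
ordered so that, for every rule $xy\to x$ that is not prefix-erasing, the first
letter of $x$ is greater than all later letters of $x$. Then both divisibility
problems are decidable for $S$.
\end{theorem}

\begin{proof}
We normalise a word from right to left, using a buffer $D$ and an irreducible
stack $T$ whose top is on the left. If $D$ is empty, read the next input letter
into it. Otherwise remove the last letter $z$ of $D$. If $zT$ is irreducible,
push $z$. If not, some left-hand side is a prefix of $zT$. If its rule is
prefix-erasing, apply it; the result is a suffix of $T$ and becomes the new
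stack. Otherwise $zT=xyT'$, and we replace the stack by $T'$ and append $x$ to
$D$. The unread input followed by $DT$ is always a descendant of the input, so
the process ends with the normal form on the stack.

At all times, $D$ is a single input letter or a product of nonempty prefixes of
right-hand sides whose first letters strictly decrease. Indeed, an appended
word $x$ begins with $z$, and $z$ was either the whole last factor or a later,
and hence smaller, letter of that factor. So $D$ has at most $|\Gamma|$ factors
and can be kept in the finite control of a pushdown automaton. The congruence
class of $v$ is therefore effectively context-free. It remains to test whether
it meets the regular set $\Gamma^*u$ or $u\Gamma^*$, respectively.
\end{proof}

\section{Consequences for Lifting Rules}\label{sec:lifting}

Following \cite{DT26}, a rule $C[D[M]]\to C[M]$, where $C$ and $D$ are one-hole
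contexts and $D$ is nontrivial, is \emph{subterm-lifting}. It is
\emph{variable-lifting} if $M$ is a variable. Mixed systems are factor-erasing,
and hence subterm-lifting. So Corollary~\ref{cor:knowledge} already shows that
deduction is undecidable for a convergent subterm-lifting TRS.

Over unary symbols, variable lifting is suffix erasure, for which deduction is
decidable \cite{DT26}. In $S^\rev$, however, only one rule fails to be
variable-lifting. A binary symbol lets us split that rule into two lifting
steps, of which the first marks a position and the second deletes the marked
factor.

\begin{theorem}\label{thm:lifting}
There is a finite linear variable-lifting TRS without critical pairs, and hence
convergent, for which deduction is undecidable. Its signature consists of one
binary symbol, three unary symbols and one constant.
\end{theorem}

\begin{proof}
Take $P,S,u',v_e$ from the proof of Theorem~\ref{thm:main}, with $A$
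non-recursive. Obtain $S_+$ from $S$ by adding a letter $\hat c$ and the rule
$bac\hat c\to\varepsilon$. Every left-hand side of $S$, and every word of
$\Right_S(u')$, avoids $\hat c$ and ends in $acc$ or $\#$. Hence none of them
is a factor of $bac\hat c$ or ends in $b$, $ba$ or $bac$. So $S_+$ is
overlap-free and $\Right_{S_+}(u')=\Right_S(u')$. Put $u_*=(u')^\rev$ and
$v_*=v_e^\rev$. By Lemma~\ref{lem:successors} and reversal,
\begin{equation}\label{eq:plus}
e\in A\iff u_*\preceq^r_{S^\rev}v_*\iff u_*\preceq^r_{S_+^\rev}v_* .
\end{equation}
The system $S_+^\rev$ consists of $P^\rev$ and the rules
$ccab\,x^\rev\to x^\rev$ and $\hat c\,cab\to\varepsilon$.

Take unary symbols $a,b,\#$, a binary symbol $\cons$ and a constant $\bot$. For
$w\in\Gamma^*$, define $\enc{w}(M)$ like $\overline w(M)$, but with the letter
$c$ acting as $\cons(a(\bot),\cdot)$. Let $R$ consist of the following rules,
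in which $\zeta$ and $\eta$ are variables:
\begin{align}
\enc{\ell}(\zeta)&\to\enc{r}(\zeta)
  \qquad\text{for $\ell\to r$ in $P^\rev$}, \tag{R1}\\
\cons\bigl(a(\eta),\enc{cab\,x^\rev}(\zeta)\bigr)
  &\to\cons\bigl(\eta,\enc{cab\,x^\rev}(\zeta)\bigr), \tag{R2}\\
\cons\bigl(\bot,\enc{cab}(\zeta)\bigr)&\to\zeta. \tag{R3}
\end{align}
These rules are linear, variable-lifting and size-reducing.

The \emph{spine} of a term is the path from the root to a leaf that always
takes the last argument. Every left-hand side has root $\cons$ or $\#$, so a
critical overlap could only occur on a spine. Reading $\cons(a(\cdot),\cdot)$
as $c$ and $\cons(\bot,\cdot)$ as $\hat c$ would turn it into an overlap in
$S_+^\rev$. Hence $R$ has no critical pairs and is convergent.

We show that $\enc{v_*}(n)$ is deducible from
$\nu n.\{\xi\mapsto\enc{u_*}(n)\}$ if and only if $e\in A$. Rule (R2) followed
by (R3) simulates $\rho^\rev$. So if $e\in A$, a witness $w$ for $S^\rev$ gives
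the recipe $\enc{w}(\xi)$.

For the converse, read a word along the spine of each ground term. A unary
symbol is read as itself. A node $\cons(M,\cdot)$ is read as $c$ if
$M^\downarrow=a(\bot)$, and as $\hat c$ otherwise. Every rewrite step preserves
the leaf of the spine and the class of this word modulo $S_+^\rev$. Indeed, a
step off the spine leaves the word unchanged, and a step by (R1) or (R3) on the
spine applies a rule of $S_+^\rev$. A step by (R2) on the spine can change only
the first letter of a factor $z\,cab\,x^\rev$ with $z\in\{c,\hat c\}$, and this
factor is congruent to $x^\rev$ for both values of $z$. As $n$ is restricted,
the spine of a recipe for $\enc{v_*}(n)$ must end in $\xi$. The word of the
evaluated recipe therefore has the form $wu_*$ and is congruent to $v_*$. By
\eqref{eq:plus}, $e\in A$.
\end{proof}

\section{Conclusion and Further Research}\label{sec:conclusion}

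The decidability of divisibility for erasing systems depends on the rules
erasing on the same side. One exception can make it undecidable, even over two
letters and without critical pairs. Any decidable extension of the
subterm-convergent theories that admits suffix-erasing rules must therefore
restrict their form or their interaction with the other rules. Bounding their
number is not enough.

We have not classified the rules that can safely be added to every
prefix-erasing system. Theorems~\ref{thm:short} and~\ref{thm:order} give only
sufficient conditions, and we made no attempt to shorten $\rho$. For right
divisibility, the least length of the retained word of an unsafe rule lies
between $3$ and $39$. Our construction also uses many prefix-erasing rules, and
we do not know whether one rule of each kind would suffice.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:successors}}

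\begin{proof}
A left successor of $T$ is congruent to $\ell_1T$. Hence every word with a
suffix in $\Left_S(u)$ is a left multiple of $u$.

For the converse, we use induction on the length of a shortest witness $w$, for
all irreducible $u$ at once. As $S$ is length-reducing, $w$ is irreducible. If
$wu$ is irreducible, then $wu=v$, and $u$ is a suffix of $v$. Otherwise
$w=w'\ell_1$ and $u=\ell_2T_1$ for a rule $\ell_1\ell_2\to r$ with $\ell_1$ and
$\ell_2$ nonempty. If $r=r_1\ell_2$, then $|r_1|<|\ell_1|$ and $w'r_1$ is a
shorter witness, which is impossible. So $T=(rT_1)^\downarrow$ is a left
successor of $u$, and $w'T\equiv_S v$. By induction, $v$ has a suffix in
$\Left_S(T)\subseteq\Left_S(u)$. The dual statement follows by reversal.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:arith}}

\begin{proof}
Deterministic register machines with increment and test-and-decrement
instructions compute all partial recursive functions \cite{Minsky67}. So there
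is such a machine, with initial state $\iota$ and halting state
$\omega\ne\iota$, that behaves as follows. Started with arbitrary register
contents $(e_1,\dots,e_l)$, it first clears all registers except the first. It
halts if and only if $e_1\in A$, and it then has contents $(e_1,0,\dots,0)$.

Choose distinct primes $p_\sigma$ for the states $\sigma$, and let $\kappa$ be
their product. By Dirichlet's theorem, choose distinct primes
$\pi_1,\dots,\pi_l$ congruent to $1$ modulo $\kappa$. Put
$D=\kappa\pi_1\cdots\pi_l$. A number $m$ \emph{encodes} the configuration
$(\sigma;e_1,\dots,e_l)$ with \emph{cofactor} $w$ if
\[
m=p_\sigma\,\pi_1^{e_1}\cdots\pi_l^{e_l}\,w,\qquad\gcd(w,D)=1 .
\]
The residue $d=m\bmod D$ determines $\sigma$ and which registers are zero. Let
$I$ be the set of residues obtained with $\sigma\ne\omega$. For $d\in I$, one
step of the machine multiplies $m$ by a rational number $\lambda_d$ of the form
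$(p_{\sigma'}/p_\sigma)\pi_j^{\delta}$ with $\delta\in\{-1,0,1\}$, and preserves
the cofactor. The denominator of $\lambda_d$ divides both $D$ and $m$, so
$\lambda_dD$ and $\lambda_dd$ are integers.

The branches of type $1$ are $(Qd,\lambda_dD,\lambda_dd)$ for $d\in I$, and
$N_1=QD$. Their widths do not depend on $Q$, so we can choose
$Q\equiv1\pmod D$ with $QD\ge35J_1+6$. The function $F$ is then given by
\[
F(Qm)=\lambda_{m\bmod D}\cdot m\qquad\text{for $m\ge D$ with $(m\bmod D)\in I$,}
\]
and is undefined elsewhere. The branch of type $0$ is
$(0,p_\iota\kappa,p_\iota)$. Put $m_e=(D+1)\,p_\omega\pi_1^e$. No residue in
$I$ is divisible by $p_\omega$, so $F(m_e)$ is undefined.

Each initial number $p_\iota(\kappa n+1)$ encodes a configuration in state
$\iota$. Division by $Q$ changes only the cofactor. So if $m$ encodes a
configuration and $F(m)$ is defined, then $F(m)$ encodes the next
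configuration. If $m_e$ is an output, some run from $\iota$ therefore halts
with $e$ in the first register, and $e\in A$.

Conversely, suppose that the run from $(\iota;e,0,\dots,0)$ halts after $L$
steps. The number $(D+1)Q^L\pi_1^e$ exceeds $1$ and is congruent to $1$ modulo
$\kappa$, so its product with $p_\iota$ is an initial number. After $j<L$
applications of $F$ to this product, the cofactor is $(D+1)Q^{L-j}$, and so $F$
applies again. After $L$ applications we reach $m_e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

\begin{proof}
We locate left-hand sides by three kinds of factors, called \emph{anchors}:
\begin{itemize}
\item[$\alpha$:] the word $ttbc$;
\item[$\beta$:] the word $tc$;
\item[$\gamma$:] the word $t\#$, and the words $tpz$, where $p$ is a nonempty
proper prefix of $t$, $z$ is a letter, and $pz$ is not a prefix of $t$.
\end{itemize}
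The left-hand sides of (P1)--(P3) have the form $\mu\,t\,K$ with $K$ a key. We
call $\mu$ the \emph{head} of the rule.

\medskip\noindent\emph{Fact 1. The occurrences of anchors in left-hand sides are
exactly the following: $\alpha$ at the start of $\rho$ and of (P2); $\beta$ at
the displayed $tc$ of (P4)--(P7), and at the end of the head $\mu_0$ in (P3);
and $\gamma$ at the $t$ that follows the head in (P1)--(P3).}

The factor $aa$ occurs in $t$ only as a prefix. It does not occur in $g$, $y$,
$c$, $\#$ or $b^{M_i}acc$, and neither $t$ nor any of these words ends in $a$.
So in a product of these words and copies of $t$, the only occurrences of $t$
are the displayed ones. In a product of tails and $\#$, each $t$ is followed by
$t$, $g$ or $y$, and each $tt$ by $y$. Such a product has no anchor.

For $m\ge1$, the words $H_i(m)$ and $K_i(m)$ begin with $qzz'$ as in
\eqref{eq:q}. Hence they begin with $a$ and are not prefix-comparable with $t$.
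Since $aa$ can occur in $qz$ only as a prefix, every occurrence of $t$ in them
lies after $q$, and thus in a suffix of a product of tails and $\#$. So
$tH_i(m)$ and $tK_i(m)$ have exactly one anchor, namely $\gamma$ at the start.
This also holds for $m=0$. Fact~1 now follows by inspection of the remaining
displayed copies of $t$.

\medskip\noindent\emph{Fact 2. If $Z_i(j)$ is a prefix of $Z_{i'}(j')$, then
$(i,j)=(i',j')$. If $K_i(m)$ is a prefix of $K_{i'}(m')$, then $i=i'$, and
either $m=m'$, or $m,m'\ge N_i$ and $m\equiv m'\pmod{N_i}$.}

The first statement holds because $f$ begins with $a$ and $M_0\ne M_1$. For the
second, the key $\#$ is the only one that does not begin with $a$, so assume
$m,m'\ge1$. The longest common prefix of a key with $t$ is $qz$. Hence both
keys have the same $q$, and $C=C_i(m)$ is a prefix of $C'=C_{i'}(m')$. If $C$
ends in $\#$, then $C=C'$, which gives $i=i'=1$ and $m=m'$.

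Otherwise $C=\tau B_i$, where $\tau$ is a proper suffix of $B_i$. A run of
three or more $b$'s occurs in a power of $B_{i'}$ only inside the factors
$b^{M_{i'}}$. Since $C$ contains $c\,b^{M_i}a$, we get $i=i'$. As $C$ has at
least $N_i$ letters and no $\#$, we have $C'=\tau'B_i$ with $|\tau'|<N_i$. The
factor $b^{M_i}acc$ can end in $C'$ only at positions $|\tau'|$ and
$|\tau'|+N_i$. It ends at position $|\tau|+N_i$, so $|\tau|=|\tau'|$.

\medskip
By Fact~2, a key occurs in at most one rule of each of the forms (P1)--(P3).
For a key of type $0$, the possible heads are $s_0(m)$, $ttg$ and $\mu_0$. They
end in $b$, $cc$ and $bc$, respectively. For a key of type $1$, they are
$s_1(m)$ and $\mu_1$, which end in $b$ and $cc$. Thus different heads of one
key are not suffix-comparable.

\medskip\noindent\emph{Fact 3. Every left-hand side ends in $acc$ or $\#$. If a
nonempty prefix $\pi$ of a left-hand side $\ell$ is a suffix of a word ending
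in $acc$ or $\#$, then $\pi$ ends in $acc$ or $\#$ and contains all anchors of
$\ell$.}

The first statement is immediate. No left-hand side begins with $c$, so $\pi$
is neither $c$ nor $cc$, and it ends in $acc$ or $\#$. In the part of $\ell$
before the last letter of an anchor, $\#$ does not occur, and $cc$ occurs only
inside $g=bcc$. So $\pi$ is not contained in that part.

\medskip
Now suppose that occurrences of left-hand sides $\ell$ and $\ell'$ share a
position, and that $\ell'$ does not start before $\ell$. Their common part is a
prefix of $\ell'$ and a suffix of $\ell$ or $\ell'$. By Fact~3, every anchor of
$\ell'$ is also an anchor of $\ell$. There are three cases.

If $\ell'=\mu'tK'$ belongs to (P1)--(P3), then Fact~1 gives $\ell=\mu tK$, with
$K$ and $K'$ starting at the same position. By Fact~2, $K=K'$. The heads are
suffix-comparable, so the rules and their occurrences coincide.

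If $\ell'$ belongs to (P4)--(P7), its anchor $tc$ is followed by a tail, which
begins with $b$ or $tb$. In (P3) the anchor $tc$ is followed by $ta$. So $\ell$
also belongs to (P4)--(P7), and by Fact~2 it has the same tail. The lanes of
each type are disjoint, so the tail determines the rule up to the choice
between (P6) and (P7). These two differ in the letter after the tail. Again the
rules and their occurrences coincide.

If $\ell'=xy=ttgt\,ty$, then $\ell$ starts at the same position and belongs to
$\rho$ or (P2). The latter is impossible, since no key is prefix-comparable
with $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sim}}

\begin{proof}
Write $t=p\,s_i(m)$ as in the definition of $s_i(m)$. Rule (P1) gives
\begin{equation}\label{eq:write}
tt\,H_i(m)=p\cdot s_i(m)\,t\,q\,W_i(m)\#\;\to\;p\,W_i(m)\#=H_i(m+1).
\end{equation}
Hence $xtH_0(m)=ttgt\cdot ttH_0(m)\to ttgtH_0(m+1)\to U(m+1)$, where the last
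step uses (P2). This proves item~2. Iterating \eqref{eq:write} from $H_1(0)=\#$
gives
\begin{equation}\label{eq:left}
ttg\,t^{1+2m}\#\to^*Y(m).
\end{equation}

Fix a branch $(d,k,o)$ of type $i$ with lane $[h,h']$, and write $Z$ for $Z_i$.
Since $tf=xyc$, the rule $\rho$ gives $tZ(j+1)\to tt\cdot gttc\,Z(j)$.
Alternating this step with (P5), we obtain
\begin{equation}\label{eq:right}
t\,Z(j)\to^*t^{1+j-h}\,gttc\,Z(h)\qquad(h<j\le h').
\end{equation}
Put $X'(n)=ttg\,t^{1+2(kn+o)}\,gttc\,Z(h)$. Then
\begin{align*}
t\,Z(h'+1)&\to ttgt\cdot tc\,Z(h')\to ttg\,t\,Z(h')\to^*X'(1)
  &&\text{by $\rho$, (P4), \eqref{eq:right},}\\
X'(n)\,B_i&\to ttg\,t^{1+2(kn+o)}Z(h+2k)\to^*X'(n+1)
  &&\text{by (P6), \eqref{eq:right},}\\
X'(n)\,\#&\to ttg\,t^{1+2(kn+o)}\#\to^*Y(kn+o)
  &&\text{by (P7), \eqref{eq:left}.}
\end{align*}
For the branch of type $0$ we have $X'(n)=X(n)$, which proves item~4. Finally,
\eqref{eq:key} and (P3) give, for $n\ge1$,
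\[
t\,\mu_i\,t\,H_i(N_in+d)\to t\,Z(h'+1)\,B_i^{\,n-1}\#\to^*Y(kn+o).
\]
Since $t\mu_1=ttg$ and $t\mu_0=xc$, this proves items~1 and~3.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:closure}}

\begin{proof}
We use the anchors and facts of Appendix~\ref{app:overlap}.

\medskip\noindent\emph{Irreducibility.}
Each of $U(m)$, $V(m)$ and $Y(m)$ has the form $\mu\,t\,H_i(m)$, with $\mu$
equal to $cc$, $xc$ and $ttg$, respectively. It has exactly one anchor
$\gamma$, located at the $t$ after $\mu$. It does not contain $xy$. Its only
possible anchor $\beta$, which occurs in $V(m)$, is followed by $ta$ and hence
not by a tail. So only (P1)--(P3) can apply. By Fact~2, such a rule must have
key $K_i(m)$, and its head must be a suffix of $\mu$. The list of heads shows
that $U(m)$ is irreducible, that $V(m)$ is irreducible if $N_0\nmid m$, and
that $Y(m)$ is irreducible if $F(m)$ is undefined. By Lemma~\ref{lem:sim},
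\begin{equation}\label{eq:nf}
V(N_0n)^\downarrow=(X(n)\#)^\downarrow=Y(F^\infty(k_0n+o_0)).
\end{equation}

The word $X(n)$ has no anchor $\gamma$. Its two occurrences of $x$ are followed
by $t$ and $c$, and so not by $y$. Its only anchor $\beta$ is followed by
$Z_0(0)$, which ends the word. The rules for this tail are (P6) and (P7), and
both need further letters. So $X(n)$ is irreducible.

\medskip\noindent\emph{Left successors.}
Let $\ell_2$ be a nonempty proper suffix of a left-hand side. Suppose that
$\ell_2$ is a prefix of $V(m)$ or $Y(m)$. It begins with $a$, so it ends in
$acc$ or $\#$, and therefore contains the initial $ttbc$. This contradicts
Fact~1, by which $\alpha$ occurs only at the start of a left-hand side. So the
irreducible words $V(m)$ and $Y(m)$ have no left successor.

Suppose that $\ell_2$ is a prefix of $U(m)$. If $|\ell_2|\ge3$, it ends in
$acc$ or $\#$, and so contains the anchor $\gamma$ of $U(m)$. Its rule then has
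key $K_0(m)$ and a head ending in $cc$. Thus the rule is (P2) and $\ell_2$ is
its right-hand side, so no successor arises. There remain $\ell_2=c$ and
$\ell_2=cc$. If a left-hand side of $P$ ends in $c$, then its right-hand side
ends in $cc$, so $P$ contributes no successor. Since $xy$ ends in $cc$ and $x$
ends in $b$, the rule $\rho$ contributes exactly $V(m)^\downarrow$ and
$(xtH_0(m))^\downarrow=U(m+1)$. Together with \eqref{eq:nf}, this gives the
stated form of $\Left_S(U(N_0))$.

\medskip\noindent\emph{Right successors.}
The word $Y(m)$ ends in $\#$, which occurs in no proper prefix of a left-hand
side. So it has no right successor. Let $\ell_1$ be a suffix of $X(n)$ and a
nonempty proper prefix of a left-hand side $\ell$. By Fact~3, $\ell_1$ ends in
$acc$ and contains all anchors of $\ell$. The former excludes $\ell=xy$, in
which $acc$ occurs only at the end. The latter excludes (P1)--(P3). So $\ell$
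belongs to (P4)--(P7), and by Fact~2 its tail is $Z_0(0)$. Hence
$\ell_1=gttc\,Z_0(0)$ and the rule is (P6) or (P7). Neither right-hand side
begins with $b$, so neither has $\ell_1$ as a prefix. The right successors of
$X(n)$ are therefore $(X(n)B_0)^\downarrow=X(n+1)$ and $(X(n)\#)^\downarrow$.
With \eqref{eq:nf}, this gives the stated form of $\Right_S(X(1))$.

\medskip\noindent\emph{Comparability.}
Let $T=\mu\,t\,H_i(m')$ belong to $\Left_S(U(N_0))$ and be suffix-comparable
with $Y(m)$. Each of the two words has exactly one anchor $\gamma$, so
$H_i(m')=H_1(m)$. Fact~2 gives $i=1$, and hence $T\in\mathcal Y$. The word
$H_1(m)$ determines its prefix $q$ by \eqref{eq:q}, and therefore determines
$m$. So $m=m'$ is an output.

The word $X(n)$ contains $tc$ but not $\#$, whereas $Y(m)$ contains $\#$ but
not $tc$. So they are not prefix-comparable. Finally, $Y(m')$ and $Y(m)$ each
end in their only $\#$. If they are prefix-comparable, then they are equal, and
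$m=m'$.
\end{proof}

\end{document}
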